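# Zero-Shot Transfer of Stochastic Deictic Object-Oriented Dynamics to Any Number of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Deictic object-oriented representations allow deterministic dynamics learned in a small task to be reused in tasks with many more objects. When effects are random, the usual justification fails: with enough objects, any estimation error makes the predicted next-state distribution almost disjoint from the true one. In this paper we prove that zero-shot transfer is still possible, and we determine when. On a $d$-dimensional grid with effective horizon $H$ and smallest positive effect probability $p$, we show that $O(H^{2d+4}\log(1/\delta)/(p\varepsilon^2))$ samples from toy tasks give $\varepsilon$-optimal behaviour in all tasks of bounded density, whatever the number of objects. Predicates may quantify over the whole grid, and the rate is optimal. For general static relations between objects we prove a dichotomy: every first-order schema transfers from a finite sample if and only if the object layouts have structurally bounded degree. The main tool is a bound on the total influence of optimal value functions that does not depend on the size of the task.

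## 1 Introduction

The attraction of object-oriented reinforcement learning (RL) is that the rules of a domain can be learned where they are cheap to learn and then used everywhere [8, 12]. Deictic Object-Oriented Markov decision processes (Deictic OO-MDPs), introduced by Marom and Rosman [17] and developed in [18], make this precise. Each object evaluates a fixed list of predicates, such as "is any wall east of me?" or "is any passenger in a taxi?", and the answers determine how its attributes change. Dynamics learned on a toy Sokoban level can then be used on a much larger level with no further learning. The framework of [17] allows probabilistic effects, but its guarantee and its experiments are deterministic.

The stochastic case presents a different problem, since probabilities are never learned exactly and their errors accumulate over objects. Existing guarantees for stochastic factored, object-oriented and planning models [9, 13, 14, 22, 24] rest on approximating the joint next-state distribution. If each of $n$ objects has its own noise, this takes $\Omega(n)$ samples even when all objects share a single parameter. Guarantees that avoid the size of the system are known for networked MDPs [20], but they assume local interactions, additive local rewards and localised policies. This excludes the predicate "is any passenger in a taxi?" and the goal "all boxes are stored". The guarantees for Relational MDPs [12] assume known dynamics and average over a distribution of tasks. Convergence laws for random structures [15] and size generalisation bounds for regression [23] do not involve control.

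In this paper we ask whether a fixed amount of experience can suffice for all stochastic tasks of a schema. We obtain three results.

1. **Transfer holds at every size** (section 3). Optimal value functions have bounded total influence. As a result, the loss from planning in an approximate model is bounded independently of $n$, although no such bound holds for the values of arbitrary policies.
2. **Its sample complexity can be determined** (section 4). For gridworld schemas we give upper and lower bounds that match in the horizon, accuracy, confidence and smallest effect probability. We also bound the number of suboptimal episodes over any sequence of tasks.
3. **Its boundary can be characterised** (section 5). We identify exactly the families of layouts on which every first-order schema transfers from a finite sample. On all other families the cost can be unbounded but is at most polylogarithmic in $n$. A single counting predicate can raise it to $\Omega(n)$.

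Proofs are given in the supplementary material.

## 2 Framework

### 2.1 Background

We use the formalism of [17]. A schema has finitely many object classes, each with a finite non-empty set of attributes, and a finite action set $A$. A *rule* is a pair of an action and an attribute of a class. Each rule has $D$ Boolean deictic predicates $f(o,s)$ and at most $K$ effects, which are maps on the attribute's domain. Effects are invertible, meaning that an observed transition reveals which effect occurred.

A *task* consists of a finite object set and an initial state $s_0$. A *slot* is an attribute of a particular object. Given a state and an action, the *context* of a slot is the vector $z\in\{0,1\}^D$ of values of its rule's predicates. A *model* $P$ assigns a distribution over effects to each rule and context. Slots draw their effects independently, and all tasks share the same model.

Rewards $R(s,a)\in[0,1]$ are known. The discount rate is $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. Values are normalised:
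$$V^\pi(s)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t).$$
A policy is $\varepsilon$-optimal if $V^*(s_0)-V^\pi(s_0)\le\varepsilon$.

As in the KWIK (knows what it knows) framework [16], a learned model $\hat P$ may return $\perp$ for some contexts. A pair $(s,a)$ is *unknown* if some slot has such a context. Following $R_{max}$ [4], the planner treats an unknown pair as paying reward 1 at that step and at every later step. We write $\hat V$ and $\hat Q$ for the resulting optimal values, and $\hat\pi$ for a policy that is greedy for $\hat Q$ in every state. We write $\hat V_T$ for the optimal value when only the first $T$ steps count, so that $0\le\hat V-\hat V_T\le\gamma^T$.

**Definition 1.** Distributions $\mu$ and $\mu'$ are *$\eta$-close* if $e^{-\eta}\mu\le\mu'\le e^{\eta}\mu$ pointwise. A learned model is *$\eta$-accurate* if every distribution it returns is $\eta$-close to the true one.

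### 2.2 Local schemas with global queries

Deictic predicates typically combine what an object sees nearby with questions about whether something happens anywhere. We formalise this as follows.

**Definition 2.** Let $r,q\ge1$. A schema is *$(r,q,G)$-local* if every task satisfies the following conditions.

- Each object occupies a point of a metric space, determined by its name and attributes. No combination of effects moves an object more than $r$ in one step. The *view* $v(o,s)$ identifies $o$ and lists the names, classes and attributes of the objects within distance $r$ of it.
- There are $G$ *global queries* of the form $\exists o_1\dots\exists o_q\;\psi(v(o_1,s),\dots,v(o_q,s))$, where each $\psi$ is an arbitrary Boolean function. Their answers form the vector $g(s)$.
- Every deictic predicate $f(o,s)$ is a function of $v(o,s)$ and $g(s)$.
- The reward is $R(s,a)=\sum_o c_oR_o(a,v(o,s),g(s))$, where $R_o\in[0,1]$, $c_o\ge0$ and $\sum_oc_o=1$.

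The metric space, weights and functions may depend on the task, and infinite distances are allowed. We write $\beta_s(y)$ for the largest number of slots within distance $y$ of an object in state $s$.

A *grid schema* is a local schema whose metric space is $\mathbb Z^d$ with the $\ell_\infty$ distance. A task has *density* $b$ if its initial state has at most $b$ slots on any square.

The Taxi and Sokoban predicates of [17] have this form with $q=1$. So do their goal tests, and an extra object can record whether the goal has been reached.

More generally, Gaifman's theorem [10] states that every first-order formula $\varphi(o)$ over a relational signature is a Boolean combination of two kinds of formula. The first kind depends only on a bounded-radius neighbourhood of $o$. The second asserts that there exist boundedly many objects, pairwise more than a fixed distance apart, each satisfying a formula of the first kind. Here distance is measured in the graph that joins related objects. Definition 2 therefore covers *all* first-order predicates built from attribute tests and bounded-range relations such as "one square east of".

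### 2.3 Limitations of next-state prediction

Consider $n$ boxes that each crack with probability $\theta\in(0,1)$ on the first step. For any estimate $\hat\theta\ne\theta$, the fraction of cracked boxes distinguishes the two models with probability tending to one as $n$ grows. No finite sample therefore gives next-state predictions that are accurate in total variation for all $n$.

Values of policies are no better behaved. Take a policy that acts optimally if the cracked fraction is nearer to $\hat\theta$ than to $\theta$, and takes a ruinous action otherwise. It is almost optimal in the learned model and worthless in the true one. A simulation lemma that covers all policies must therefore depend on $n$. Our argument will use the optimality of $\hat V$ in an essential way.

## 3 Transferring transition dynamics

Fix a state $s$ and an action. Let $x=(x_i)$ assign an effect to each slot, and let $s[x]$ be the resulting state. When $x$ is drawn from a product distribution, let $x^{(i)}$ be $x$ with coordinate $i$ independently redrawn.

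**Definition 3.** The *total influence* of a function $U$ on states, at $s$, is
$$\mathrm{Inf}_s(U)=\sup\sum_i\mathbb E\,\big|U(s[x])-U(s[x^{(i)}])\big|,$$
where the supremum is over actions and product distributions.

The sum has one term per slot, and through a global query any one slot can alter the future of every object. Nevertheless the sum is bounded for optimal value functions. Let
$$\Lambda=q\,(2G+3+\ln|A|).$$

**Theorem 1.** In an $(r,q,G)$-local schema, for every learned model, task, state $s$ and $T\ge1$,
$$\mathrm{Inf}_s(\hat V_T)\le2\Lambda(1-\gamma)\sum_{t<T}\gamma^t(t+1)\,\beta_s\big(3r(t+1)\big).$$

To see why, call the sequence of actions and query answers a *transcript*. Once a transcript is fixed, information travels at bounded speed. A true query can then be made false only by the few slots behind one witness.

The difficulty lies with false queries, which many slots might make true, especially as the agent sees the whole state and may steer towards such situations. We use the satisfiability coding lemma of Paturi, Pudlák and Zane [19], previously applied to average sensitivity in [1], to show that the number of such slots has an exponential tail. Maximising over all transcripts then costs only the logarithm of their number.

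**Theorem 2.** Consider a grid schema and let
$$L=4\,(d+2)!\;b\,(7r)^d\,\Lambda\,H^{d+2}.$$
If $\hat P$ is $\eta$-accurate, then in every task of density $b$,
$$V^*(s_0)-V^{\hat\pi}(s_0)\le L\eta+\mathbb E[\gamma^\tau].$$
Here $\tau$ is the first time that $\hat\pi$, run in the true model, executes an unknown pair. If it never does, then $\gamma^\tau=0$.

Neither the number of objects nor the size of the grid appears in the bound. The comparison is with the best policy that observes the entire state.

## 4 Learning transition dynamics

We assume that each rule's effect distribution is given by an unknown decision tree of depth at most $k$ over its predicates, with an unknown distribution at each leaf. An effect may occur at any number of leaves. We assume that every positive effect probability is at least $p$. By adding constant predicates we may take $D\ge2k$.

**Definition 4.** A *cell* of a rule is an assignment of truth values to $2k$ of its predicates. For a context $z$ and a set $J$ of $2k$ predicates, $z_J$ is the cell obtained by restricting $z$ to $J$. The total number of cells is $N$, which is at most $(2D)^{2k}$ times the number of rules.

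Algorithm 1 adapts the structure-learning test of Strehl, Diuk and Littman [22] to multiplicative error. What is new is that its sample size can be chosen without reference to any task. For $\eta\le1$ we set
$$m=\left\lceil\frac{48\ln(2KN/\delta)}{p\,\eta^2}\right\rceil.\tag{1}$$

---

**Algorithm 1:** learning and prediction procedures for one rule.

**Learning**, given a slot's context $z$ and its observed effect:

1. For every set $J$ of $2k$ predicates, store the effect in $z_J$ unless that cell already holds $m$ effects.

**Prediction**, given a context $z$:

1. If some cell $z_J$ holds fewer than $m$ effects, return $\perp$.
2. Find a set $I$ of $k$ predicates such that the empirical distributions of the cells $z_J$ with $J\supseteq I$ are pairwise $(2\eta/3)$-close.
3. Return any one of these distributions, or $\perp$ if there is no such $I$.

---

The *toy procedure* takes each cell that occurs in some state of the schema, chooses one such state, and executes the rule's action from it $m$ times. These states depend only on the predicates.

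They are also small in the usual case. Suppose that each predicate is existential with at most $c$ quantified objects, as in Taxi and Sokoban. Keeping only the deictic object and the witnesses for the cell's true predicates preserves the cell, so $2kc+1$ objects suffice.

**Theorem 3.** Consider a grid schema, let $\varepsilon,\delta\in(0,1)$, and run Algorithm 1 with $\eta=\varepsilon/(2L)$.

(a) The toy procedure uses at most $mN$ transitions. With probability at least $1-\delta$, the resulting $\hat\pi$ is $\varepsilon$-optimal in all tasks of density $b$ simultaneously.

(b) Suppose instead that an adversary selects a task of density $b$ before each episode, and that an episode ends with probability $1-\gamma$ after each step. The agent follows $\hat\pi$, recomputed once per episode. With probability at least $1-2\delta$, its policy is $\varepsilon$-optimal in all but $4(mN+\ln(1/\delta))/\varepsilon$ episodes.

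To state a lower bound we allow arbitrary learners.

**Definition 5.** A learner interacts with tasks of its choice from a given family, observing a bounded total number of slot effects. It is then shown a target task and outputs a policy, which may be randomised and history-dependent. The *zero-shot sample complexity* is the least bound with which some learner outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$, for every admissible model and every target.

For a fixed grid schema and density, Theorem 3(a) bounds this quantity by $O(H^{2d+4}\ln(2/\delta)/(p\varepsilon^2))$. The large power of $H$ is necessary.

**Theorem 4.** For every $d\ge1$ and $|A|\ge2$ there is a $(1,1,1)$-local grid schema, with trees of constant depth, for which the following holds. For all $H\ge8$, $p\le1/6$, $\varepsilon\le1/200$ and $\delta<1/4$, the zero-shot sample complexity for tasks of density $d+6$ is at least
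$$c_d\,\frac{H^{2d+4}\ln^2|A|}{p\,\varepsilon^2}\,\ln\frac1{4\delta},$$
where $c_d>0$ depends only on $d$. This holds even if only one probability is unknown.

For planar gridworlds the worst-case rate is therefore $\Theta(H^8\log(1/\delta)/(p\varepsilon^2))$.

## 5 Characterising zero-shot transfer

We now drop the geometry and ask which relations between objects permit transfer.

**Definition 6.** A *layout* is a finite object set with static binary relations from a fixed finite signature. A *first-order schema* has one object class with finitely many Boolean attributes. Its predicates are first-order formulas over equality, the relations and the attributes. Its reward is the average over objects of a $[0,1]$-valued function of the action and of finitely many such formulas. A task *on* a family $\mathcal K$ of layouts consists of a layout in $\mathcal K$ and any initial attribute values.

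Several classes can be encoded by attributes. In this section every model whose positive probabilities are at least $p$ is admissible.

Let $tp(o,x)$ list the truth values of all relations on $(o,x)$ and on $(x,o)$. Objects $o$ and $o'$ *disagree* on $x$ if $tp(o,x)\ne tp(o',x)$.

**Definition 7.** The family $\mathcal K$ is *near-covered* if there is an $\ell$ with the following property. Every layout in $\mathcal K$ contains at most $\ell$ *prototype* objects such that each object disagrees with some prototype on at most $\ell$ objects.

For graphs this notion is due to Gajarský et al. [11], and it is equivalent to having structurally bounded degree. It includes layouts of bounded degree, their complements, and such layouts with boundedly many arbitrary hubs added. It excludes linear orders, the family of all trees, and square grids with a "same row" relation.

**Theorem 5.** For any family $\mathcal K$ of layouts, the following are equivalent.

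1. Every first-order schema has finite zero-shot sample complexity on $\mathcal K$, for all $\gamma,p,\varepsilon,\delta\in(0,1)$.
2. Every first-order schema has zero-shot sample complexity at most $(2/\varepsilon)^C\ln(2/\delta)/p$ on $\mathcal K$, where $C$ depends only on the schema, $\mathcal K$ and $\gamma$.
3. $\mathcal K$ is near-covered.

The combinatorial ingredient is known: a family either reduces to bounded degree [11] or can encode all equivalence relations [5]. We include a direct proof of the version we need. Theorem 1 gives transfer in the first case. In the second case the "tribes" function of Ben-Or and Linial [2] obstructs it.

Our last result measures how severe the failure is. It is related to the coin problem for constant-depth circuits [7].

**Theorem 6.** Restrict the targets to at most $n\ge3$ objects.

(a) On any family, every first-order schema has zero-shot sample complexity at most $C(\ln n)^C\ln(2/\delta)/p$, where $C$ depends only on the schema, the family, $\gamma$ and $\varepsilon$.

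(b) On layouts with one equivalence relation, some first-order schema requires $\Omega(\log^2n)$ samples for fixed $\gamma,p,\varepsilon,\delta$.

(c) If the reward may also test whether most objects have a given attribute, some schema without relations requires $\Omega(n)$ samples for fixed $\gamma,p,\varepsilon,\delta$.

## 6 Concluding remarks

We have shown that stochastic deictic dynamics learned on toy tasks support near-optimal control with any number of objects. We have also determined the optimal sample complexity on grids and characterised the layouts on which first-order schemas transfer. Predicates that ask whether *any* object has a property thus have a statistical advantage over predicates that count.

The results concern samples, and a planner is still needed for the target task. They assume independent effects, a discount rate shared across tasks, and an action set that does not grow with the task. Whether they extend unchanged to actions that name individual objects remains open.

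# Supplementary Material

## 1 Proof of Theorem 1

We begin with a version of the coding lemma [19] for arbitrary product distributions.

**Lemma 1.** Let $\mu=\prod_i\mu_i$ be a distribution on a finite product space. Let $\mathcal E$ be a finite family of events, each determined by a set of at most $w$ coordinates, called its scope. Call $x$ *free* if no event of $\mathcal E$ occurs at $x$, and put
$$S(x)=\sum_i\Pr\big(x^{(i)}\text{ is not free}\mid x\big).$$
Then $\mathbb E\big[\mathbf 1\{x\text{ is free}\}\,e^{S(x)/w}\big]\le1$.

*Proof.* Fix an order $\prec$ on the coordinates. Call a value of coordinate $i$ *forbidden* if, together with the earlier coordinates of $x$, it makes an event occur whose scope has $i$ as its last element. Let $b_i^\prec(x)$ be the $\mu_i$-mass of the forbidden values.

Draw the coordinates in order, each from $\mu_i$ conditioned on not being forbidden, and abort if this is impossible. A free $x$ with $\mu(x)>0$ is produced with probability
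$$\mu(x)\prod_i\big(1-b_i^\prec(x)\big)^{-1}\ \ge\ \mu(x)\exp\Big(\sum_ib_i^\prec(x)\Big).$$
These probabilities sum to at most one.

Now choose $\prec$ uniformly. Suppose that $x$ is free and that replacing $x_i$ by some value makes an event occur. Then $i$ belongs to that event's scope and is last in it with probability at least $1/w$, in which case the value is forbidden. Hence $\mathbb E_\prec\sum_ib_i^\prec(x)\ge S(x)/w$. Averaging over $\prec$ and applying Jensen's inequality proves the lemma. ∎

Fix $s$, an action and a product distribution for $x$. Put $W(x)=\hat V_T(s[x])$. In this proof time 0 refers to the state $s[x]$.

**Step 1: copying the optimal actions.** Generate later transitions from independent uniform variables $\omega=(\omega_{j,i})$, independent of $x$ and its redrawn coordinates. The effect of slot $i$ at time $j$ is a fixed function of $\omega_{j,i}$, the rule and the context, chosen to have the law given by $\hat P$. Where $\hat P$ returns $\perp$, use an arbitrary fixed effect.

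For an action sequence $\mathbf a$, let $\rho_t(x,\mathbf a)$ be 1 if an unknown pair has occurred by time $t$, and $R(s_t,a_t)$ otherwise. Put
$$J(x,\mathbf a)=(1-\gamma)\sum_{t<T}\gamma^t\rho_t(x,\mathbf a).$$
Let $\mathbf a(x)$ be the actions taken from $s[x]$ by a fixed deterministic optimal $T$-step policy. All of these quantities also depend on $\omega$, and $W(x)=\mathbb E_\omega J(x,\mathbf a(x))$.

The action $a_t(x)$ depends only on $x$ and the noise before time $t$. Playing these actions from another state $s[x']$ therefore does not anticipate the noise, and backward induction gives $W(x')\ge\mathbb E_\omega J(x',\mathbf a(x))$. Since the pair $(x,x^{(i)})$ is exchangeable,
$$\sum_i\mathbb E|W(x)-W(x^{(i)})|=2\sum_i\mathbb E\big(W(x)-W(x^{(i)})\big)_+\le2\sum_i\mathbb E\big|J(x,\mathbf a(x))-J(x^{(i)},\mathbf a(x))\big|.\tag{2}$$

Fix $\omega$ and $t<T$, and put $w=\beta_s(3r(t+1))$. It remains to prove
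$$\sum_i\mathbb E\big|\rho_t(x,\mathbf a(x))-\rho_t(x^{(i)},\mathbf a(x))\big|\le\Lambda(t+1)w.\tag{3}$$

**Step 2: freezing the transcript.** A *transcript* lists, for each time $0\le j\le t$, an action, $G$ query answers, and a bit saying whether the current pair is unknown. There are $M=(|A|2^{G+1})^{t+1}$ such strings. Let $\sigma(x)$ be the transcript of the run from $s[x]$ under $\mathbf a(x)$.

For any string $\sigma$, define the *frozen run* from $s[x]$ by taking the actions from $\sigma$ and giving the predicates the query answers written in $\sigma$. At each time its $G+1$ *frozen answers* are the actual values of the queries in its state, and whether some slot's context, computed in this way, is assigned $\perp$.

By induction on time, the real run from $s[x]$ under the actions of $\sigma$ has transcript $\sigma$ if and only if all frozen answers agree with $\sigma$. In that case the two runs coincide through time $t$.

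**Step 3: frozen runs are local.** Fix an object $o$ and consider balls centred at its position in $s$. The *content* of a ball is the list of objects currently in it, with their attributes.

In a frozen run, the content at radius $y$ and time $j+1$ is determined by the content at radius $y+2r$ and time $j$. Indeed, an object that ends in the smaller ball starts within radius $y+r$, and its view lies within radius $y+2r$.

At time $j$ the view of $o$ is determined by the content at radius $(j+2)r$. It is hence determined by the content at radius $(3j+2)r$ at time 0. That content depends only on the coordinates of $x$ belonging to objects within $(3j+3)r$ of $o$ in $s$. There is thus a set $B_o$ of at most $w$ coordinates, not depending on $x$ or $\sigma$, that determines the views of $o$ at all times $j\le t$.

Each frozen answer is consequently the indicator of a union of events with scopes of size at most $qw$. For a query there is one event per $q$-tuple of objects, and for the unknown bit there is one per object.

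Let $\mathcal E_\sigma$ collect the events of all answers that $\sigma$ records as 0. Let $S_\sigma$ be the corresponding function from Lemma 1. Every $x$ is free for $\mathcal E_{\sigma(x)}$, so
$$\exp\Big(\frac{\mathbb E\,S_{\sigma(x)}(x)}{qw}\Big)\le\sum_\sigma\mathbb E\Big[\mathbf 1\{x\text{ is free for }\mathcal E_\sigma\}\,e^{S_\sigma(x)/(qw)}\Big]\le M.\tag{4}$$

**Step 4: counting changes.** For each answer that $\sigma(x)$ records as 1, choose one of its events that occurs at $x$. The chosen scopes contain at most $(t+1)(G+1)qw$ coordinates in total.

Suppose that $i$ is outside these scopes and that $x^{(i)}$ is free for $\mathcal E_{\sigma(x)}$. Then no frozen answer changes. By Step 2, the run from $s[x^{(i)}]$ under $\mathbf a(x)$ also has transcript $\sigma(x)$. By Step 3 and the form of the reward, $\rho_t$ then changes by at most $\sum_{o:\,i\in B_o}c_o$. The sum of these last quantities over $i$ is at most $w$.

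In every other case $\rho_t$ changes by at most 1. By (4), the left side of (3) is therefore at most
$$w+(t+1)(G+1)qw+qw\ln M\ \le\ q(t+1)w\,(2G+3+\ln|A|).$$
This proves (3) and the theorem. ∎

## 2 Proof of Theorem 2

**Lemma 2.** In any schema, let $\hat P$ be $\eta$-accurate. Suppose that $\mathrm{Inf}_s(\hat V_T)\le I_u$ for every state $s$ reachable from $s_0$ in $u$ steps. Then
$$V^*(s_0)-V^{\hat\pi}(s_0)\le\mathbb E[\gamma^\tau]+2H\gamma^T+2\eta\sum_{u\ge0}\gamma^uI_u.$$

*Proof.* Take such a state $s$ and a known pair $(s,a)$. Let $\mu_i$ and $\mu_i'$ be the true and learned effect distributions of slot $i$. They have the same support, on which $h_i=\ln(\mu_i'/\mu_i)$ satisfies $|h_i|\le\eta$.

For $\lambda\in[0,1]$, draw the $x_i$ independently with probabilities proportional to $\mu_ie^{\lambda h_i}$. Put $W(x)=\hat V_T(s[x])$. Differentiating, as in Russo's formula [21], gives
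$$\frac{d}{d\lambda}\mathbb EW=\sum_i\mathrm{Cov}\big(W,h_i(x_i)\big)=\frac12\sum_i\mathbb E\Big[\big(W(x)-W(x^{(i)})\big)\big(h_i(x_i)-h_i(x^{(i)}_i)\big)\Big].$$
This has absolute value at most $\eta I_u$. Write $PU(s,a)$ for the expectation of $U$ at the next state. Integrating over $\lambda$ and using $0\le\hat V-\hat V_T\le\gamma^T$, we obtain
$$|(P-\hat P)\hat V(s,a)|\le\Delta_u:=\eta I_u+\gamma^T.$$

Let $\pi$ be deterministic and stationary, with $a=\pi(s)$, and put $U=V^\pi-\hat V$. If $(s,a)$ is unknown then $\hat V(s)=1$, so $U(s)\in[-1,0]$. Otherwise the Bellman equations give
$$U(s)=\big(\hat Q(s,a)-\hat V(s)\big)+\gamma(P-\hat P)\hat V(s,a)+\gamma PU(s,a).$$
The first term is never positive, and it vanishes for $\hat\pi$. Unroll this identity up to the first unknown pair, once for an optimal policy and once for $\hat\pi$. This yields
$$V^*(s_0)-\hat V(s_0)\le\sum_u\gamma^u\Delta_u,\qquad\hat V(s_0)-V^{\hat\pi}(s_0)\le\sum_u\gamma^u\Delta_u+\mathbb E[\gamma^\tau].$$
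Adding the two inequalities proves the lemma. ∎

In a grid task, no object moves more than $ru$ in $u$ steps. A state $s$ reached at that time therefore satisfies
$$\beta_s(3r(t+1))\le b\,\big(6r(t+u+1)+1\big)^d\le b\,(7r)^d(t+u+1)^d.$$
Apply Theorem 1 and group the terms by $j=t+u$. For every $T$ we may choose the $I_u$ so that
$$\sum_u\gamma^uI_u\le2\Lambda b(7r)^d(1-\gamma)\sum_{j\ge0}\gamma^j(j+1)^{d+2}\le2\Lambda b(7r)^d(d+2)!\,H^{d+2}=L/2.$$
The second inequality uses $\sum_j\gamma^j(j+1)\cdots(j+d+2)=(d+2)!\,H^{d+3}$. Letting $T\to\infty$ in Lemma 2 proves the theorem. ∎

## 3 Proof of Theorem 3

**Lemma 3.** In any schema satisfying the assumptions of section 4, run Algorithm 1 with $m$ as in (1). With probability at least $1-\delta$, at all times $\hat P$ is $\eta$-accurate and returns $\perp$ only for contexts with an unfilled cell.

*Proof.* Call a cell *pure* if it contains all the predicate values along some root-to-leaf path of the true tree. Reveal effects one slot at a time. Whether an effect will be stored in a given cell is decided before the effect is revealed. The effects in a pure cell are therefore an initial segment of an i.i.d. sequence from the leaf's distribution.

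Effects of probability zero never appear. For any other effect, the Chernoff bound shows that its frequency among $m$ draws has relative error above $\eta/4$ with probability at most $2e^{-mp\eta^2/48}\le\delta/(KN)$. For $\eta\le1$ we have $[1-\eta/4,1+\eta/4]\subseteq[e^{-\eta/3},e^{\eta/3}]$. So with probability at least $1-\delta$, every full pure cell has an empirical distribution that is $(\eta/3)$-close to that of its leaf.

Assume this event, and let $z$ be a context whose cells are all full. Let $I^*$ be a set of $k$ predicates containing those on the path of $z$. Every $z_J$ with $J\supseteq I^*$ is pure, so $I^*$ passes the test.

If $I$ passes the test, choose $J\supseteq I\cup I^*$. The returned distribution is $(2\eta/3)$-close to that of $z_J$, which is $(\eta/3)$-close to the truth. ∎

(a) The toy procedure fills every cell that can occur. On the event of Lemma 3 no pair is unknown, and Theorem 2 bounds the loss in every task by $L\eta=\varepsilon/2$.

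(b) Let $X_j$ indicate that episode $j$ stores a new effect, and let $y_j$ be its conditional expectation once the task has been chosen. Then $\sum_jX_j\le mN$. Conditionally,
$$\mathbb E\,e^{y_j/2-X_j}\le e^{y_j/2-(1-1/e)y_j}\le1.$$
The maximal inequality for nonnegative supermartingales therefore gives $\sum_jy_j\le2(mN+\ln(1/\delta))$ with probability at least $1-\delta$.

On the event of Lemma 3, Theorem 2 shows that an episode whose policy is not $\varepsilon$-optimal has $\mathbb E[\gamma^\tau]>\varepsilon/2$. This is the probability that the episode executes an unknown pair before ending. Such an episode meets a cell that was unfilled at its start, so it stores an effect. Hence $y_j>\varepsilon/2$, and the bound follows. ∎

## 4 Proof of Theorem 4

All our lower bounds use a target task whose first action chooses between *quitting* and *gambling*.

**Lemma 4.** Suppose that two models differ only in the probability, $\theta$ or $\theta'$, of one binary effect. Suppose that the optimal value of gambling exceeds that of quitting by more than $2\varepsilon$ in one model, and falls short of it by more than $2\varepsilon$ in the other. Then the zero-shot sample complexity is at least
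$$\frac{\theta'(1-\theta')}{(\theta-\theta')^2}\,\ln\frac1{4\delta}.$$

*Proof.* An $\varepsilon$-optimal policy makes the better choice with probability above $1/2$. A successful learner therefore gives a test between the models with both error probabilities at most $\delta$.

Suppose that it observes at most $m'$ effects. By the chain rule, the divergence between the two laws of its data satisfies
$$\mathrm{KL}\le m'\,\mathrm{KL}\big(\mathrm{Ber}(\theta)\,\|\,\mathrm{Ber}(\theta')\big)\le\frac{m'(\theta-\theta')^2}{\theta'(1-\theta')}.$$
By the Bretagnolle–Huber inequality [6], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Rearranging proves the lemma. ∎

**The schema.** Let $A=\{0,\dots,|A|-1\}$. There is one class, *Tile*. Its static attributes are $d$ coordinates, an integer $T$, an address and a payment. It also has a clock that increases by one each step, and bits *lit* and *quit*. At clock value $j$ a tile behaves as follows.

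- If $j=0$, it sets *quit* exactly when the action is 0.
- If $1\le j\le T$, a lit tile stays lit with probability $\theta$.
- If $T<j\le2T$, a lit tile goes dark if a tile within distance 1 is dark.
- If $2T<j\le3T$, a lit tile goes dark unless the action equals digit $j-2T$ of its address.

The bits change in no other way. A tile's reward is zero while $j\le3T$. Afterwards it is the payment if *quit* is set. Otherwise it is 1 exactly when the global query "is any tile lit?" is false. Rewards are averaged over tiles. This is a $(1,1,1)$-local schema with trees of constant depth.

**The task.** Put $T=\lfloor H/8\rfloor$, $w=T^{d+1}$ and $Z=|A|^T$. Let $M$ be the least integer with $y:=(1-p^w)^M\le1/Z$. Minimality gives $y>1/(2Z)$.

A *patch* is a cube of $T^d$ tiles sharing an address. For each of the $Z$ addresses, place $M$ patches, keeping all patches at distance at least 2 from each other. All tiles start lit, with clock zero and *quit* unset.

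After the step at clock $2T$, each patch is independently wholly lit with probability $\theta^w$, and is otherwise wholly dark. A gambling agent wins exactly when it spells an address with no lit patch. Its optimal value is therefore $\gamma^{3T+1}F(\theta)$, where
$$F(\theta)=1-\big(1-(1-\theta^w)^M\big)^Z.$$

**The two models.** Put $\xi=100\varepsilon\le1/2$ and $\eta=\xi/(w\ln Z)<1$. Take $\theta=p$ and $\theta'=pe^\eta<1/2$. Bernoulli's inequality gives
$$y':=(1-p^we^{\eta w})^M\le y^{\exp(\eta w)}\le y^{1+\eta w}\le ye^{-\xi}.$$
Hence $y-y'\ge y\xi/2\ge\xi/(4Z)$, and
$$F(\theta)-F(\theta')\ge Z(1-y)^{Z-1}(y-y')\ge\frac{\xi}{4e}.$$

Set the payment to $(F(\theta)+F(\theta'))/2$. We have $\gamma^{3T+1}\ge1-4T/H\ge1/2$. In each model the wrong choice thus costs at least $\xi/(16e)>2\varepsilon$.

Finally, $\theta'-\theta\le2p\eta$ and $\theta'(1-\theta')\ge p/2$. Lemma 4 gives the lower bound
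$$\frac{\ln(1/(4\delta))}{8p\eta^2}=\frac{T^{2d+4}\ln^2|A|}{8\cdot10^4\,p\,\varepsilon^2}\,\ln\frac1{4\delta}.$$
The theorem follows because $T\ge H/16$. ∎

## 5 Proof of Theorem 5

Statement 2 clearly implies statement 1.

**Statement 3 implies statement 2.** Fix a layout and number its prototypes. Assign each object $o$ a prototype $o^*$ with which it disagrees on at most $\ell$ objects. The *colour* of $o$ records the index of $o^*$ and the values $tp(z,o)$ for all prototypes $z$. The number of colours is bounded in terms of $\ell$ and the signature. Call an object *special* if its colour class has at most $2\ell$ members. There are boundedly many special objects.

Let $X$ and $Y$ be non-special colour classes, possibly equal. Both $tp(o^*,x)$ and $tp(o,x^*)$ are constant over $(o,x)\in X\times Y$. The first differs from $tp(o,x)$ on at most $\ell|X|$ pairs, and the second on at most $\ell|Y|$ pairs. Since $\ell(|X|+|Y|)<|X||Y|$, the two constants are equal.

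Join distinct non-special objects $o$ and $x$ when $tp(o,x)\ne tp(o^*,x)$, and label the pair with $tp(o,x)$. By the previous paragraph this relation is symmetric. It therefore defines a graph of degree at most $\ell$.

Give each object $o$ unary labels that record its colour, $tp(o,o)$, which special object it is, if any, and $tp(z,o)$ for every special $z$. Each original relation is now a quantifier-free formula in the labels and labelled edges. The same formula works for all layouts in $\mathcal K$.

Substitute these formulas into the schema and apply Gaifman's theorem. With graph distance as the metric, the schema is $(r,q,G)$-local for integers that depend only on the schema and $\ell$. Objects do not move, and $\beta_s(j)\le c(\ell+1)^j$, where $c$ is the number of attributes.

Take $T=\lceil H\ln(4H/\varepsilon)\rceil$, so that $2H\gamma^T\le\varepsilon/2$. Theorem 1 gives
$$\mathrm{Inf}_s(\hat V_T)\le I:=2\Lambda Tc(\ell+1)^{3rT}=(2/\varepsilon)^{O(1)}.$$

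Every function of $D$ predicates is a tree of depth $D$, so Lemma 3 applies after adding constant predicates. Run the toy procedure on tasks from $\mathcal K$ with $\eta=\varepsilon/(4HI)$. It uses finitely many states that depend only on the schema and $\mathcal K$, so it observes $O(m)$ effects. With probability at least $1-\delta$ the model is $\eta$-accurate and has no unknown pairs on $\mathcal K$. Lemma 2 then bounds the loss in every task by $\varepsilon$, and (1) gives the stated sample size.

**Statement 1 implies statement 3.** Suppose that $\mathcal K$ is not near-covered, and fix $h\ge6$. Let $\nu\ge4$ be the number of possible values of $tp$. Put $Q=\nu^{2^h}$ and $\ell=h\nu^Q$, and choose a layout that violates Definition 7 for this $\ell$.

Take a maximal set of objects that pairwise disagree on more than $\ell$ objects. It has more than $\ell\ge Q$ members, since otherwise it would serve as a set of prototypes. Mark $Q$ of them. Define $x\sim x'$ to mean that $tp(z,x)=tp(z,x')$ for all marked $z$. This equivalence relation is expressed by a first-order formula that does not depend on $h$.

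There are at most $\nu^Q$ equivalence classes. Those with fewer than $h$ members contain fewer than $\ell$ objects in total. Any two marked objects therefore disagree on some class with at least $h$ members. If there are $j$ such classes, then $\nu^j\ge Q$, so $j\ge2^h$. Declare $h$ objects *active* in each of $2^h$ such classes.

Consider the schema with attributes *marked*, *active*, *started*, *quit* and *lit*, the last three initially false. The first step pays zero, sets *started*, records whether the agent quits, and lights each object independently with probability $\theta$. Nothing changes afterwards. Each later step pays $1/2$ if the agent quit. Otherwise it pays the truth value of
$$\exists x\,\Big(\mathit{active}(x)\wedge\forall x'\,\big(\mathit{active}(x')\wedge x'\sim x\rightarrow\mathit{lit}(x')\big)\Big).$$

This sentence holds with probability $F(\theta)=1-(1-\theta^h)^{2^h}$. For $\theta_\pm=\frac12\,8^{\pm1/h}\in[\frac14,\frac34]$, we have $F(\theta_-)\le1/8$ and $F(\theta_+)\ge1-e^{-8}\ge7/8$.

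Take $\gamma=1/2$, $p=1/4$, $\varepsilon=1/12$ and $\delta=1/8$. The wrong choice costs at least $3/16>2\varepsilon$. Since $\theta_+-\theta_-=O(1/h)$, Lemma 4 gives a lower bound of $\Omega(h^2)$. The schema is the same for every $h$, so its zero-shot sample complexity on $\mathcal K$ is infinite. ∎

## 6 Proof of Theorem 6

(a) We use Boppana's theorem [3]: a Boolean function computed by an unbounded fan-in circuit of size $S\ge2$ and depth $j$ has average sensitivity $O(\log S)^{j-1}$ under the uniform distribution.

Take $T$ as in the previous proof and run the toy procedure, so that on the event of Lemma 3 no pair is unknown. Inequality (2) did not use locality. Its right side is at most
$$2\sum_{\mathbf a\in A^T}\sum_i\mathbb E\big|J(x,\mathbf a)-J(x^{(i)},\mathbf a)\big|.$$

Fix the layout, $s$, $\omega$ and $\mathbf a$. Each attribute at the next step is a Boolean function of its current value and finitely many first-order formulas. Replace each quantifier by a gate of fan-in at most $n$. The value of any reward formula, at any object and any time before $T$, is then computed from the indicators of the effects $x_i$ by a circuit of depth $O(T)$ and size $Tn^{O(1)}$.

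Generate $x$ by drawing two independent candidates for each coordinate and selecting one with a fair bit. Flipping bit $i$ gives a pair with the law of $(x,x^{(i)})$. Given the candidates, each circuit input is a constant or a literal in the bits.

Boppana's theorem thus bounds the expected number of coordinates that change any one formula's value by $O(\log(Tn))^{O(T)}$. Sum over the formulas and action sequences, and average over objects and discounted times. This gives $\mathrm{Inf}_s(\hat V_T)\le I$ for some $I=C'(\ln n)^{C'}\ge1$, where $C'$ depends only on the schema and $T$. Lemmas 2 and 3 with $\eta=\varepsilon/(4HI)$ prove the claim.

(b) Use the last schema in the proof of Theorem 5 on an equivalence relation with $2^h$ classes of size $h$. Make every object active and mark one in each class. Taking the largest $h$ with $h2^h\le n$ gives $\Omega(h^2)=\Omega(\log^2n)$.

(c) In the same schema, replace the displayed sentence by "more than half of the objects are lit". For $n\ge64$ take $\theta_\pm=\frac12\pm2/\sqrt n$. By Hoeffding's inequality, the gamble succeeds with probability at least $1-e^{-8}$ under $\theta_+$ and at most $e^{-8}$ under $\theta_-$. Lemma 4 gives $\Omega(n)$. ∎
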